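# A Short Proof of the Constrained Tikhonov Rate for Random Coefficient Densities when β ≤ 1, and a Counterexample when β > 1

Claude

*Autonomous unpublished manuscript*

**Abstract**

Hoderlein, Nesheim and Simoni estimate the density of random coefficients by Tikhonov regularization over the set of densities. Their main rate theorem assumes a bounded operator, distinct constrained and unconstrained minimum-norm solutions, and a projected source condition of order $\beta$. It asserts a mean squared error of order $\alpha^{\beta\wedge2}+\delta_n^2/\alpha$, where $\alpha$ is the regularization parameter and $\delta_n^2$ is the first-stage mean squared error. Under the same hypotheses, this paper gives a short, self-contained proof of the bound $\alpha^{\beta\wedge1}+\delta_n^2/\alpha$. For $\beta\le1$ this is the full theorem. For every $\beta>1$ the original statement is false: an explicit model satisfies all its hypotheses and admits no exponent greater than one.

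**Keywords:** Random coefficients, convex constraints, Tikhonov regularization, source conditions.

## 1 Introduction

In a structural model with random coefficients $\theta$, the density of the observables is a mixture,

$$f_{C|WZ}=Tf_{\theta|W}, \tag{1.1}$$

where the integral operator $T$ is known. Hoderlein, Nesheim and Simoni (2015, henceforth HNS) estimate a solution of (1.1) by penalized least squares over the set of densities. Their Theorem 4 gives the rate of this estimator when the constraint changes the minimum-norm solution. I take it as their main theorem, since it is the first of the two main contributions to estimation that they name. Their Theorem 1 derives (1.1) by a change of variables, and their Theorem 2 applies linear theory to an unconstrained first step.

This paper makes two contributions. First, under the hypotheses of HNS's Theorem 4, it proves their rate with $\beta\wedge1$ in place of $\beta\wedge2$. The proof uses one first-order condition, one rank-one correction and the inequality $s^\gamma\le1+s$ for $0<\gamma\le1$. Second, it shows by example that the exponent cannot be raised. Thus I do not prove the statement as printed for $\beta>1$; I disprove it and prove the bound with the best possible exponent.

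Closest to this work is Neubauer (1988), to whom, as I recall, the source condition on a supporting hyperplane is due. I also recall that his faster rates require a smooth boundary. HNS's proof separates noise from bias and solves a second regularized problem on the hyperplane. It then estimates the error and the residual of that problem, and transfers the estimates through imported lemmas. The proof below needs no second problem, no comparison lemma and no separate treatment of the noise.

Testing the first-order condition at the target is a standard device for constrained problems; see Engl, Hanke and Neubauer (1996, Section 5.4) and, for its relation to variational source conditions, Flemming and Hofmann (2011). Frick and Grasmair (2012) and Grasmair (2020, Theorem 10) obtain fractional rates by interpolation from source conditions on $T^*T$ itself. The last step of my proof is a version of their argument. What I add is the correction that makes this argument apply to the projected operator in HNS's condition, and the counterexample. I know of no earlier source for either.

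## 2 A Roadmap

Let $x$ be the target and $e$ the estimation error. The first-order condition reduces the problem to an upper bound on $-\langle x,e\rangle$. The source condition provides such a bound only for vectors in a certain hyperplane, and $e$ need not lie there.

The remedy is to move $e$ into the hyperplane along the difference between the constrained and unconstrained solutions. This difference lies in the null space of $T$, so the move leaves $Te$ unchanged. It enlarges $\|e\|$ by at most a fixed factor, and it can only increase $-\langle x,e\rangle$. The source condition can therefore be applied directly.

In the counterexample, the target vanishes on half of the parameter space, and so does the estimator when the data are exact and $\alpha$ is small. The rate is then governed by the restriction of $T$ to the other half. That restriction can be far more ill-posed than the source condition reveals.

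Section 3 sets out the model and Section 4 states the results. The proofs are in Appendix A.

## 3 The model and the estimator

The variables $(C,W,Z)$ are observed and $(\theta,\varepsilon)$ are not. The first assumption summarizes HNS's Assumptions 1–5.

**Assumption 1.** *(i) A known Borel equation $\Psi(C,W,Z,\theta,\varepsilon)=0$ holds, with one solution in $C$ and finitely many in $\varepsilon$. (ii) Almost everywhere, $\partial_c\Psi$ and $\partial_\varepsilon\Psi$ exist and are nonzero. (iii) The density $f_{\varepsilon|WZ\theta}$ is known up to a subvector of $\theta$, and is positive and bounded on its support. (iv) The pair $(Z,\theta)$ has a density given $W$, and $f_{\theta|W}$ is positive and bounded on its support. (v) $Z\perp\theta\mid W$.*

Fix a value of $W$ and write $y=f_{C|WZ}$. The operator in (1.1) is $Th=\int f_{C|WZ\theta}\,h\,d\theta$. It acts between weighted spaces $L^2_{\pi_\theta}$ and $L^2_{\pi_{cz}}$. Let $\mathcal F$ be the set of densities in $L^2_{\pi_\theta}$. The upper bound uses only the following features of HNS's setting.

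**Assumption 2.** *$T$ is a bounded linear operator between real Hilbert spaces, $\mathcal F$ is closed and convex, and $y\in T(\mathcal F)$.*

HNS treat $\mathcal F$ as closed throughout. This holds, for instance, if $\int\pi_\theta^{-1}d\theta<\infty$. The next assumption is their Assumption 7.

**Assumption 3.** *An estimator $\hat y$, based on an i.i.d. sample of size $n$, satisfies $\delta_n^2:=\mathbb E\|\hat y-y\|^2\to0$.*

Let $x$ be the minimum-norm solution of $Th=y$ in $\mathcal F$, and let $x^\dagger$ be the minimum-norm solution in the whole space. HNS denote these by $f^{\dagger c}_{\theta|W}$ and $f^\dagger_{\theta|W}$. For $\alpha>0$, the estimator is

$$\hat x_\alpha=\arg\min_{h\in\mathcal F}\big\{\|Th-\hat y\|^2+\alpha\|h\|^2\big\}.$$

By convexity, it is characterized within $\mathcal F$ by the first-order condition

$$\langle T\hat x_\alpha-\hat y,\,T(h-\hat x_\alpha)\rangle+\alpha\langle\hat x_\alpha,\,h-\hat x_\alpha\rangle\ge0\qquad\text{for all }h\in\mathcal F. \tag{3.1}$$

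Write $\mathcal N$ and $\mathcal R$ for null space and range. Let $M$ be the set of $f\in\mathcal N(T)^\perp$ whose projection onto $\mathcal F$ is $x$. For $f\in M$ put $q=f-x$, so that

$$\langle q,h-x\rangle\le0\qquad\text{for all }h\in\mathcal F. \tag{3.2}$$

Let $P$ be the orthogonal projector onto $q^\perp$ and let $A=PT^*TP$; both depend on $f$. For $\beta>0$, HNS's source condition is that the set

$$N_\beta=\{f\in M:\ Px\in\mathcal R(A^{\beta/2})\}$$

be nonempty.

## 4 Rates of convergence

Consider, for an exponent $\gamma>0$, the two statements

$$\mathbb E\|\hat x_\alpha-x\|^2=O\big(\alpha^\gamma+\delta_n^2/\alpha\big), \tag{4.1}$$

$$\mathbb E\|\hat x_\alpha-x\|^2=O\big(\delta_n^{2\gamma/(\gamma+1)}\big)\quad\text{when }\alpha\asymp\delta_n^{2/(\gamma+1)}. \tag{4.2}$$

HNS's Theorem 4 asserts both with $\gamma=\beta\wedge2$, under Assumptions 1–3, provided that $x\ne x^\dagger$ and $N_\beta\neq\varnothing$.

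### 4.1 The upper bound

**Theorem 1.** *Let Assumption 2 hold, let $x\ne x^\dagger$, and let $f\in N_\beta$. Put $\gamma=\beta\wedge1$, write $Px=A^{\gamma/2}\omega$, and set $\kappa=1+\|f-x\|/\|x-x^\dagger\|$. Then, for every $\alpha>0$ and every $\hat y$,*

$$\|\hat x_\alpha-x\|\le\alpha^{-1/2}\|\hat y-y\|+\kappa\|\omega\|\,\alpha^{\gamma/2}. \tag{4.3}$$

*If Assumption 3 also holds, then (4.1) and (4.2) hold with $\gamma=\beta\wedge1$.*

The element $\omega$ exists because $\mathcal R(A^{\beta/2})\subset\mathcal R(A^{\gamma/2})$. For $\beta\le1$, Theorem 1 contains HNS's Theorem 4 and adds explicit constants that are valid for each sample.

### 4.2 The exponent cannot exceed one

**Theorem 2.** *There is a model satisfying Assumptions 1 and 2, with unit weights, compact $T$, and $f_{\theta|W}$ bounded away from zero on $\Theta=[0,2)$, such that:*

*(i) $x\ne x^\dagger$, and $N_\beta\ne\varnothing$ for every $\beta>0$;*

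*(ii) for some constant $c_0>0$, every $0<\alpha\le1/128$ and every $\hat y$,*

$$\|\hat x_\alpha-x\|\ge\alpha^{1/2}e^{-c_0\sqrt{\log(1/\alpha)}}-\alpha^{-1/2}\|\hat y-y\|;$$

*(iii) estimators satisfying Assumption 3 with $\delta_n>0$ exist, and for each of them (4.1) and (4.2) fail for every $\gamma>1$.*

In particular, HNS's Theorem 4 is false for every $\beta>1$. Theorem 2 concerns the estimator $\hat x_\alpha$ and is not a minimax lower bound.

The gap in the original argument is at the end of HNS's Appendix A.9. That step needs the squared residual of the hyperplane problem to be $O(\alpha^{(\beta\wedge2)+1})$. By the formula behind their (A.18), this squared residual equals

$$\alpha^2\big\|A^{1/2}(A+\alpha)^{-1}Px\big\|^2 .$$

The norm does not decrease as $\alpha\downarrow0$. Unless $Px=0$, the squared residual is therefore at least of order $\alpha^2$, which rules out the required bound when $\beta>1$.

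## A Proofs

### A.1 Proof of Theorem 1

Put $e=\hat x_\alpha-x$ and $D^2=\|Te\|^2+\alpha\|e\|^2$. Taking $h=x$ in (3.1) and using $Tx=y$ gives

$$D^2\le\|\hat y-y\|\,D-\alpha\langle x,e\rangle. \tag{A.1}$$

Since $x^\dagger$ is the projection of $x$ onto $\mathcal N(T)^\perp$, the vector $k=x-x^\dagger\neq0$ satisfies $Tk=0$ and $\langle x,k\rangle=\|k\|^2$. Since $f\perp k$, also $\langle q,k\rangle=-\|k\|^2$. Define

$$Rh=h+\frac{\langle q,h\rangle}{\|k\|^2}\,k.$$

Then, for every $h$,

$$TRh=Th,\qquad Rh\perp q,\qquad\|Rh\|\le\kappa\|h\|. \tag{A.2}$$

Let $v=Re$. By (3.2), $\langle x,v\rangle=\langle x,e\rangle+\langle q,e\rangle\le\langle x,e\rangle$. As $Pv=v$, it follows that

$$-\langle x,e\rangle\le-\langle Px,v\rangle\le\|\omega\|\,\|A^{\gamma/2}v\|.$$

Because $0<\gamma\le1$, we have $(t/\alpha)^\gamma\le1+t/\alpha$ for $t\ge0$. The spectral theorem and (A.2) therefore give

$$\|A^{\gamma/2}v\|^2\le\alpha^{\gamma-1}\big(\|Tv\|^2+\alpha\|v\|^2\big)\le\kappa^2\alpha^{\gamma-1}D^2.$$

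Substituting into (A.1) yields $D\le\|\hat y-y\|+\kappa\|\omega\|\alpha^{(1+\gamma)/2}$. Since $\alpha^{1/2}\|e\|\le D$, this proves (4.3). Squaring and taking expectations gives (4.1), and the stated choice of $\alpha$ gives (4.2). ∎

### A.2 Proof of Theorem 2

**The operator.** Let $I=[0,1)$ and $J=[1,2)$. Put $r_0=1$ and $r_j(t)=(-1)^{\lfloor2^jt\rfloor}$ for $j\ge1$. These functions are orthonormal on each of $I$ and $J$. For $j\ge1$ set

$$a_j=4^{-j^2},\qquad b_j=\frac1{4j^2},\qquad u_j=3^{2-j}.$$

Then $a_j\le b_j$, $\sum_{j\ge2}b_j<1/4$ and $\sum_{j\ge2}b_ju_j<1/8$. On $\Theta=I\cup J$ define the mutually orthogonal functions

$$g_0=1,\qquad g_1=a_1r_11_I+\tfrac14(1_I-1_J),\qquad g_j=a_jr_j1_I+b_jr_j1_J\quad(j\ge2).$$

The series $p(c,\theta)=\sum_{j\ge0}r_j(c)g_j(\theta)$ converges uniformly. It takes values in $[1/4,7/4]$ and integrates to one over $c\in[0,1)$.

Take $\Psi=C-\varepsilon$ and let $\varepsilon$ have density $p(\cdot,\theta)$ given $\theta$. Let $W$ and $Z$ be uniform on $[0,1]$, independent of each other and of $(\theta,\varepsilon)$. With unit weights, $\mathcal F$ is closed, $T$ is Hilbert–Schmidt, and

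$$Th=\sum_{j\ge0}\langle h,g_j\rangle r_j,\qquad T^*Th=\sum_{j\ge0}\langle h,g_j\rangle g_j.$$

Hence $\mathcal N(T)^\perp$ is the closed span of the $g_j$.

**The densities.** For $0\le\alpha\le1/128$ define

$$u_j(\alpha)=\frac{a_j^2\,u_j}{a_j^2+\alpha},\qquad f_\alpha=1-\frac{u_1(\alpha)}4+\sum_{j\ge1}u_j(\alpha)g_j,\qquad x_\alpha=f_\alpha1_I.$$

Since $8/3\le u_1(\alpha)\le3$,

$$f_\alpha=1+\sum_{j\ge1}a_ju_j(\alpha)r_j\ge\tfrac18\quad\text{on }I,\qquad\quad f_\alpha\le1-\tfrac43+\tfrac18<0\quad\text{on }J.$$

Thus $x_\alpha\in\mathcal F$, and

$$\langle f_\alpha-x_\alpha,\,h-x_\alpha\rangle=\int_Jf_\alpha h\le0\qquad\text{for all }h\in\mathcal F. \tag{A.3}$$

The function $h_0=1_J-1_I+2r_11_I$ is orthogonal to every $g_j$, so it lies in $\mathcal N(T)$ and has integral zero. Let the true density of $\theta$ be $x_0+h_0/32$, which is bounded and at least $1/32$ on $\Theta$. Then Assumptions 1 and 2 hold, and $y=Tx_0$.

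**Part (i).** If $h\in\mathcal F$ and $Th=y$, then $\langle f_0,h-x_0\rangle=0$, so (A.3) gives $\langle x_0,h-x_0\rangle\ge0$. Hence $x=x_0$, and (A.3) also shows that $f_0\in M$. Moreover $\langle x,h_0\rangle=-1+2a_1u_1=1/2$. So $x\notin\mathcal N(T)^\perp$, that is, $x\ne x^\dagger$.

Let $\mathcal S$ be the space of sums $\sum_js_jg_j$ with $j^ms_j\to0$ for every $m$. The eigenvalues $\|g_j\|^2$ of $T^*T$ are bounded, and they are at least $b_j^2$ for $j\ge1$. Therefore $T^*T\mathcal S=\mathcal S$. Clearly $f_0\in\mathcal S$. Also $x^\dagger=\sum_j\|g_j\|^{-2}\langle x,g_j\rangle g_j$ lies in $\mathcal S$, because $\langle x,g_j\rangle=a_j^2u_j$ for $j\ge2$.

Form $q$, $P$, $A$, $k$ and $R$ from $f=f_0$. Since $k=f_0-x^\dagger-q$, we have $Pk\in P\mathcal S$. For $s\in\mathcal S$, (A.2) now gives

$$Rs=PRs\in P\mathcal S,\qquad ARs=PT^*Ts.$$

Hence $P\mathcal S=PT^*T\mathcal S\subset A(P\mathcal S)$. By iteration, $Px=Pf_0\in\mathcal R(A^m)$ for every integer $m\ge1$. Thus $f_0\in N_\beta$ for every $\beta>0$.

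**Part (ii).** We have $\langle x_\alpha-x,g_0\rangle=0$ and, for $j\ge1$,

$$\langle x_\alpha-x,g_j\rangle=a_j^2\big(u_j(\alpha)-u_j\big)=-\alpha u_j(\alpha).$$

So $T^*(Tx_\alpha-y)+\alpha x_\alpha$ differs from $\alpha(x_\alpha-f_\alpha)$ by a constant function. Constants are orthogonal to differences of densities. By (A.3), $x_\alpha$ therefore satisfies (3.1) with exact data $y$.

Test this condition at $\hat x_\alpha$, test (3.1) at $x_\alpha$, and add. With $d=\hat x_\alpha-x_\alpha$, the result is $\|Td\|^2+\alpha\|d\|^2\le\langle\hat y-y,Td\rangle$. Consequently,

$$\|\hat x_\alpha-x_\alpha\|\le\alpha^{-1/2}\|\hat y-y\|. \tag{A.4}$$

The remaining error is explicit:

$$\|x_\alpha-x\|^2=\sum_{j\ge1}a_j^2u_j^2\Big(\frac\alpha{a_j^2+\alpha}\Big)^2.$$

Let $j$ be the first index with $a_j^2\le\alpha$. Then $j\ge2$ and $\alpha<a_{j-1}^2$. It follows that $j\le1+\sqrt{\log_{16}(1/\alpha)}$ and $a_j^2>16^{1-2j}\alpha$. Keeping only this term,

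$$\|x_\alpha-x\|^2\ge\tfrac14\,16^{1-2j}\,9^{2-j}\,\alpha\ge2304^{-j}\alpha\ge\alpha\,e^{-2c_0\sqrt{\log(1/\alpha)}}$$

for an absolute constant $c_0$. Combining this with (A.4) proves (ii).

**Part (iii).** Since $y=\sum_j\mathbb E[r_j(C)]\,r_j$, the series estimator

$$\hat y=\sum_{0\le j\le\sqrt n}\Big(\frac1n\sum_{i=1}^nr_j(C_i)\Big)r_j$$

satisfies Assumption 3 with $\delta_n>0$. Now take any estimator with these properties, any $\gamma>1$, and $\alpha\asymp\delta_n^{2/(\gamma+1)}$. Then $\delta_n^2/\alpha\asymp\alpha^\gamma$, so (4.1) and (4.2) each assert that $\mathbb E\|\hat x_\alpha-x\|^2=O(\alpha^\gamma)$. But (ii) and Minkowski's inequality give

$$\big(\mathbb E\|\hat x_\alpha-x\|^2\big)^{1/2}\ge\alpha^{1/2}e^{-c_0\sqrt{\log(1/\alpha)}}-O(\alpha^{\gamma/2}).$$

The right-hand side divided by $\alpha^{\gamma/2}$ tends to infinity, so both assertions fail. ∎

## References

Works marked † are credited from memory. No proof above relies on a result from any of the works listed.

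† Engl, H. W., M. Hanke and A. Neubauer (1996). *Regularization of Inverse Problems.* Kluwer.

† Flemming, J. and B. Hofmann (2011). Convergence rates in constrained Tikhonov regularization: equivalence of projected source conditions and variational inequalities. *Inverse Problems* 27, 085001.

Frick, K. and M. Grasmair (2012). Regularization of linear ill-posed problems by the augmented Lagrangian method and variational inequalities. arXiv:1204.0771.

Grasmair, M. (2020). Source conditions for non-quadratic Tikhonov regularisation. arXiv:2002.09336.

Hoderlein, S., L. Nesheim and A. Simoni (2015). Semiparametric estimation of random coefficients in structural economic models. Manuscript of April 14, 2015. A later version appeared in *Econometric Theory* 33 (2017), 1265–1305. All statements about HNS refer to the manuscript, which I have not compared with the journal text.

† Neubauer, A. (1988). Tikhonov-regularization of ill-posed linear operator equations on closed convex sets. *Journal of Approximation Theory* 53, 304–320.
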